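# The Exact Damping Threshold for Heavy-Ball Training of Two-Layer Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly how much loss heavy-ball momentum is guaranteed to remove when it trains a two-layer linear network with a smooth Polyak–Łojasiewicz (PL) predictor loss. Let the network have at least two inputs and two outputs, and start it at rest from any neuron covariance with support gap $g>0$. For damping $\gamma$ and initial loss gap $\Delta_0$, the worst-case final loss gap is
$$\max\{\Delta_0-\gamma^2g/2,\ 0\}.$$
The flow therefore minimizes every such loss if and only if $\gamma^2g\ge2\Delta_0$, whereas gradient flow needs only $g>0$. Above the threshold we give an explicit exponential rate. This contains the damping window of Zhang and Peyré (2026) and removes both its upper endpoint and its need for a large initialization. Below the threshold we construct failures from every initialization. When the initial predictor is zero, as for white initialization, strongly convex losses give the same worst case, and positive-definite quadratics fail as soon as $\gamma^2g<\Delta_0$. At smaller dampings, failure also occurs for quadratics with condition number arbitrarily close to one.

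## 1 Introduction

Gradient flow on a two-layer linear network is protected by a conservation law. The *support gap* $g$ of the neuron covariance stays constant, and when it is positive every smooth PL loss is minimized at a linear rate. For the white initialization $\sigma^2\mathrm{Id}$ the gap is $2\sigma^2$, so convergence holds at every scale $\sigma$.

Momentum breaks this law. Zhang and Peyré (2026) prove that heavy-ball dynamics still converge when the damping lies in a bounded window, which is empty unless the initialization is large. They note that its endpoints are only sufficient conditions. This leaves open whether any restriction on the damping is needed, and if so which one.

We answer both questions. Under momentum the support gap is a budget: dissipating one unit of energy can destroy up to $2/\gamma^2$ units of gap. Training makes progress until the budget is spent, and a suitable loss spends it at essentially the maximal rate. The critical damping is $\sqrt{2\Delta_0/g}$, or $\sqrt{\Delta_0}/\sigma$ for white initialization. It does not depend on the dimensions or on any other feature of the initial covariance.

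**Related work.** The support gap equals the effective level of imbalance of Min et al. (2021), who proved linear convergence of gradient flow for least squares. We use the covariance formulation and loss class of Zhang and Peyré (2026). Accelerated rates for momentum are known for quadratic losses under overparameterization conditions (Wang et al., 2021).

Kunin et al. (2021) observed that momentum turns the conservation laws of gradient flow into driven second-order equations, of which (5) below is an instance. Marcotte et al. (2024) classify the laws that survive. The closest precedent for our threshold is due to Papazov et al. (2024). For *diagonal* networks and least squares, they show that the imbalance never vanishes under a condition that, for a zero initial predictor, reads $\gamma^2\min_i|u_i^2-v_i^2|\ge2\Delta_0$. They assume bounded trajectories and report that the condition is loose in experiments. Our upper bound is a matrix counterpart for all PL losses, with a rate and no boundedness assumption. To our knowledge, no converse was known.

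The discrete heavy-ball method of Polyak (1964) can cycle on strongly convex functions (Lessard et al., 2016; Goujaud et al., 2023), but its continuous-time flow converges on them (Alvarez, 2000). Our failures occur in continuous time and need both inertia and the factorization.

**Our contributions.** Section 2 bounds the drift of the support gap by the dissipated energy (Proposition 2). Section 3 deduces an upper bound on the final loss, and a linear rate above the threshold (Theorem 3). Section 4 contains the main results. The upper bound is exact for every initialization with positive gap (Theorem 5). Failure persists for strongly convex, quadratic, and nearly isotropic losses (Theorem 6). All proofs are in Appendix B.

**Setup.** The factors are $U\in\mathbb R^{d_u\times n}$ and $V\in\mathbb R^{d_v\times n}$, with the mean-field normalization $n^{-1/2}$ absorbed into them. Put $m:=d_u+d_v$ and
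$$W:=\begin{pmatrix}U\\V\end{pmatrix},\qquad \Sigma:=WW^\top=\begin{pmatrix}\Sigma^{uu}&S^\top\\S&\Sigma^{vv}\end{pmatrix},\qquad G_E:=\begin{pmatrix}0&E^\top\\E&0\end{pmatrix}.$$
The predictor is $S=VU^\top$. Appending zero columns does not change the dynamics, so we take $n\ge m$.

**Assumption 1 (Smooth PL loss).** The loss $\ell:\mathbb R^{d_v\times d_u}\to\mathbb R$ has a finite infimum $\ell_\star$. For some $0<\kappa\le L$, its gradient is $L$-Lipschitz and $\|\nabla\ell\|_F^2\ge2\kappa(\ell-\ell_\star)$ everywhere.

The heavy-ball flow with damping $\gamma>0$ is
$$\ddot W_t+\gamma\dot W_t+G_{E_t}W_t=0,\qquad E_t:=\nabla\ell(S_t).\tag{1}$$
It starts *at rest* if $\dot W_0=0$. The flow closes on the second moments of positions and velocities, so our statements also cover infinite-width neuron laws. The loss gap, kinetic energy and total energy are
$$\Delta_t:=\ell(S_t)-\ell_\star,\quad \mathcal K_t:=\tfrac12\|\dot W_t\|_F^2,\quad \mathcal E_t:=\Delta_t+\mathcal K_t,\qquad\text{with }\ \dot{\mathcal E}_t=-2\gamma\mathcal K_t.\tag{2}$$
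In particular the velocity is bounded, solutions are global, and $\mathcal E_t$ decreases to a limit $\mathcal E_\infty$. We write $r_\pm:=\max\{\pm r,0\}$.

## 2 Drift of the support gap

**The gap and the imbalance.** Let $J:=\operatorname{diag}(\mathrm{Id}_{d_u},-\mathrm{Id}_{d_v})$. It anticommutes with every $G_E$.

**Definition 1 (Support gap; Zhang and Peyré, 2026).** For $\Sigma\succeq0$,
$$g(\Sigma):=\max\{a\ge0:\Sigma-aJ\succeq0\}+\max\{a\ge0:\Sigma+aJ\succeq0\}.$$

The gap is monotone in $\Sigma$. We use two further facts from that paper. Let $\Gamma:=W^\top JW=U^\top U-V^\top V$ be the imbalance, which has the same nonzero eigenvalues as $\Sigma^{1/2}J\Sigma^{1/2}$. With $\lambda_j$ denoting the $j$-th largest eigenvalue,
$$g(\Sigma)=\lambda_{d_u}(\Gamma)+\lambda_{d_v}(-\Gamma),\tag{3}$$
$$2\lambda_{\min}(\Sigma)\le g(\Sigma)\le\lambda_{\min}(\Sigma^{uu})+\lambda_{\min}(\Sigma^{vv}).\tag{4}$$
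The last inequality is an equality when $S=0$.

**The effect of inertia.** Every first-order flow $\dot W=-G_{E_t}W$ conserves $\Gamma$, and hence the gap. Along (1), anticommutation gives instead
$$\ddot\Gamma+\gamma\dot\Gamma=2\big(\dot U^\top\dot U-\dot V^\top\dot V\big).\tag{5}$$
The source term is controlled by the kinetic energy, whatever the loss. To allow initial velocities, let $\Pi$ be the orthogonal projector onto the row space of $W_0$, and set
$$g_0:=g(\Sigma_0)-\frac4\gamma\|W_0\|_{\rm op}\|\dot W_0\Pi\|_{\rm op}.$$
Then $g_0=g(\Sigma_0)$ at rest, and more generally for uncorrelated velocities, meaning $W_0\dot W_0^\top=0$.

**Proposition 2 (Energy controls the drift).** Under Assumption 1, every solution of (1) satisfies
$$g(\Sigma_t)\ge g_0-\frac2{\gamma^2}(\mathcal E_0-\mathcal E_t),\qquad t\ge0.$$
Moreover, $\Gamma_t$ is bounded.

## 3 Linear convergence above the threshold

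While some gap remains, the factored loss inherits a PL inequality and training cannot stall.

**Theorem 3 (Guaranteed energy decrease).** Under Assumption 1, every solution of (1) satisfies
$$\mathcal E_\infty\le\big(\mathcal E_0-\gamma^2g_0/2\big)_+.$$
If $h:=g_0-2\mathcal E_0/\gamma^2>0$, then $\mathcal E_t\le\frac97\mathcal E_0e^{-\lambda t}$, where
$$\lambda:=\frac{\kappa\gamma h\,e^{-2I}}{14\,\Lambda},\qquad \Lambda:=L\|\Sigma_0\|_{\rm op}+\gamma^2+2\sqrt{L\mathcal E_0},\qquad I:=7\sqrt{\frac{L\mathcal E_0}{\kappa h\gamma^2}}.\tag{6}$$
In that case the factors converge at rate $\lambda/2$, and the limiting predictor is optimal.

The covariance may be singular, and the condition $h>0$ involves neither $L$ nor $\kappa$. For $\Sigma_0=\sigma^2\mathrm{Id}$ with uncorrelated velocities, it reads $\gamma\sigma>\sqrt{\mathcal E_0}$.

**Remark 4 (Comparison with the damping window).** Let $0<a_0\le b_0$ be the extreme eigenvalues of $\Sigma_0$, and put $a_s:=a_0e^{-2s}$ and $b_s:=b_0e^{2s}$. Zhang and Peyré (2026, Section 5) obtain the rate
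$$\lambda_s^{\rm ZP}:=\frac{a_s\kappa\gamma}{4b_sL+2\sqrt{2L\mathcal E_0}+2\gamma^2}\qquad\text{provided that}\qquad24\,\mathcal E_0<s^2a_s(\lambda^{\rm ZP}_s)^2$$
for some $s>0$. Since $\lambda_s^{\rm ZP}\le a_s\kappa\gamma/(4b_sL)$ and $s^2e^{-10s}<0.0055$, their condition forces
$$\mathcal E_0<1.5\cdot10^{-5}\Big(\frac{\kappa a_0}{Lb_0}\Big)^2\gamma^2a_0.$$
This gives $h>1.9\,a_0$ and $I<0.03$. Theorem 3 therefore applies throughout their window, with $\lambda\ge\lambda_s^{\rm ZP}/8$.

## 4 Failure below the threshold

**Every initialization.** Theorem 3 uses the initial covariance only through its gap. The next result shows that no other information about it can improve the bound on the final loss.

**Theorem 5 (Exact worst-case final loss).** Let $d_u,d_v\ge2$. Fix $\gamma>0$, $\Delta_0>0$, and any $\Sigma_0\succeq0$ with $g:=g(\Sigma_0)>0$. For the flow (1) started at rest,
$$\sup_\ell\ \limsup_{t\to\infty}\Delta_t=\Big(\Delta_0-\frac{\gamma^2g}2\Big)_+.\tag{7}$$
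The supremum runs over all losses that satisfy Assumption 1, with any constants, and have initial loss gap $\Delta_0$. In particular, all of them are minimized if and only if $\gamma^2g\ge2\Delta_0$. Below this threshold, the supremum is approached by $C^\infty$ losses for which the factors converge.

The constant has a simple origin. When $S_0=0$, the weakest input and output directions are described by two amplitudes $x,y$. Both start at $1$, and the corresponding predictor entry is $g(x^2-y^2)/4$. A short impulse gives them velocities $-k$ and $k$ at energy cost $gk^2/2$. Each then coasts a distance $k/\gamma$. The choice $k=\gamma$ sends $x$ to zero, and without $x$ the entry cannot become positive. The proof first moves a general initialization to this situation, slowly enough that the cost is negligible.

**Convex and quadratic losses.** The losses built for Theorem 5 need not be convex. When the initial predictor is zero, convexity does not improve the guarantee.

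**Theorem 6 (Failure on strongly convex losses).** In the setting of Theorem 5, suppose that $S_0=0$.

(a) Identity (7) still holds when the supremum is restricted to strongly convex losses.

(b) The supremum over positive-definite quadratic losses is at least $\Delta_0-\gamma^2g$.

(c) For every $Q>1$ there is a constant $C_Q$ with the following property. For all $\sigma,\gamma>0$, some positive-definite quadratic with $L/\kappa\le Q$ and $\ell(0)-\ell_\star=C_Q\gamma^2\sigma^2$ has $\lim_t\Delta_t>0$ from $\Sigma_0=\sigma^2\mathrm{Id}$.

Thus heavy ball started at rest from $\sigma^2\mathrm{Id}$ is guaranteed to remove only $\gamma^2\sigma^2$ of a large strongly convex loss. Gradient flow minimizes each of these losses exponentially fast from the same point. The quadratics in (b) and (c) have general Hessians, not necessarily of the regression form $X\mapsto XC_z$.

**Remark 7 (Two inputs and two outputs are needed).** If $\min(d_u,d_v)=1$, $S_0=0$ and $g(\Sigma_0)>0$, then the flow started at rest minimizes every loss satisfying Assumption 1, for every $\gamma>0$.

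**Remark 8 (Finite-width sampling).** The examples are tuned to $\Sigma_0$ and $\gamma$, and we do not claim that exact failure survives sampling. A plateau does survive, and our lower bound on its length grows with the width. Take any of these examples, with limiting loss gap $\Delta_\infty>0$. Draw $n$ neurons independently from $\mathcal N(0,\Sigma_0)$ and start them at rest. There is $c>0$ such that, with probability tending to one, $\mathcal E_t\ge\Delta_\infty/2$ for all $t\le c\log n$. Hence no width-independent convergence bound holds below the threshold.

## 5 Conclusion

The support gap that fixes the rate of gradient flow also fixes the damping that momentum needs. The condition $\gamma^2g\ge2\Delta_0$ is necessary and sufficient over smooth PL losses, separately at each initialization with positive gap.

Two questions remain open. For quadratics and $S_0=0$, we only locate the critical initial loss between $\gamma^2g/2$ and $\gamma^2g$. We also do not determine how the threshold changes when $L/\kappa$ is prescribed, although Theorem 6(c) shows that a threshold remains for every bound $Q>1$. All our results concern the continuous-time flow.

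## Appendix A. Notation table

| Notation | Meaning | First reference |
|---|---|---|
| $W,\Sigma,S$ | Factors, covariance, predictor | Section 1 |
| $\Delta,\mathcal K,\mathcal E$ | Loss gap, kinetic energy, total energy | (2) |
| $g(\Sigma),\Gamma,g_0$ | Support gap, imbalance, velocity-corrected gap | Section 2 |
| $x_i,y_i,\alpha_i,s_i$ | Amplitudes, force and predictor entry of pair $i$ | (9), (10) |
| $\Omega_t$ | Work done by a control | (13) |
| $\mathcal P_\Sigma$ | Predictor preconditioner | (14) |

## Appendix B. Technical details and proofs

### B.1 Drift of the gap

**Proof of Proposition 2.** Integrating (5) gives
$$\Gamma_t=\Gamma_0+\frac{1-e^{-\gamma t}}\gamma\dot\Gamma_0+\frac2\gamma\int_0^t\big(1-e^{-\gamma(t-r)}\big)\big(\dot U_r^\top\dot U_r-\dot V_r^\top\dot V_r\big)\,dr.$$
The last term has the form $P-P'$ with $P,P'\succeq0$. By (2),
$$\operatorname{tr}P+\operatorname{tr}P'\le\frac4\gamma\int_0^t\mathcal K_r\,dr=\frac2{\gamma^2}(\mathcal E_0-\mathcal E_t).$$
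Thus $\Gamma_t$ is bounded. By Weyl's inequalities, adding $P-P'$ lowers $\lambda_{d_u}(\Gamma)$ by at most $\operatorname{tr}P'$, and lowers $\lambda_{d_v}(-\Gamma)$ by at most $\operatorname{tr}P$. The term containing $\dot\Gamma_0$ lowers each by at most $2\|W_0\|_{\rm op}\|\dot W_0\|_{\rm op}/\gamma$.

Now apply these estimates to $W_t\Pi$ in place of $W_t$. It solves the same linear equation, starts at $W_0$ with velocity $\dot W_0\Pi$, and has kinetic energy at most $\mathcal K_t$. Its covariance is at most $\Sigma_t$. Formula (3) and monotonicity of the gap finish the proof. ∎

### B.2 Linear convergence

We add a multiple of $\dot\Delta$ to the energy, as in Haraux and Jendoubi (1998) and Zhang and Peyré (2026). Here the multiplier decreases with the distance traveled, which removes the need for an a priori bound on the factors.

**Lemma 9 (Decay from lower bounds alone).** Under Assumption 1, suppose that $\lambda_{\min}(\Sigma^{uu}_t)+\lambda_{\min}(\Sigma_t^{vv})\ge h>0$ for all $t\ge0$. Then $\mathcal E_t\le\frac97\mathcal E_0e^{-\lambda t}$, with $\lambda$ given by (6).

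*Proof.* Put $\nu:=\|\dot W\|_F$, $N:=\|G_EW\|_F$ and $R_t:=\sqrt{\Lambda/L}+\int_0^t\nu$. Then
$$\|W\|_{\rm op}\le R,\qquad\gamma^2\le LR^2,\qquad2\sqrt{L\mathcal E_0}\le LR^2.$$
Smoothness and PL give $2\kappa\Delta\le\|E\|_F^2\le2L\Delta$. Since $N^2=\|EU\|_F^2+\|E^\top V\|_F^2$ and $\dot\Delta=\langle G_EW,\dot W\rangle$,
$$2\kappa h\Delta\le N^2\le4LR^2\Delta,\qquad N\le LR^3,\qquad|\dot\Delta|\le N\nu.$$
The map $t\mapsto E_t$ is locally Lipschitz, and almost everywhere
$$\ddot\Delta=\langle\dot E,\dot S\rangle+2\langle E,\dot V\dot U^\top\rangle-N^2-\gamma\dot\Delta.$$
The first term is at most $L\|\dot S\|_F^2\le2LR^2\nu^2$. The second is at most $\|E\|_F\nu^2\le LR^2\nu^2$. Also $\gamma|\dot\Delta|\le(N^2+\gamma^2\nu^2)/2$. Hence
$$\ddot\Delta\le4LR^2\nu^2-N^2/2.$$

Set $\varepsilon_t:=\gamma/(12LR_t^2)$ and $\mathcal V:=\mathcal E+\varepsilon\dot\Delta$. The bounds above give
$$|\varepsilon\dot\Delta|\le\varepsilon R\sqrt{2L}\,\mathcal E\le\mathcal E/8,\qquad|\dot\varepsilon\dot\Delta|\le2\varepsilon N\nu^2/R\le2\varepsilon LR^2\nu^2.$$
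Therefore $\frac78\mathcal E\le\mathcal V\le\frac98\mathcal E$, and
$$\dot{\mathcal V}\le-\gamma\nu^2+6\varepsilon LR^2\nu^2-\varepsilon N^2/2\le-\gamma\mathcal K-\varepsilon\kappa h\Delta.$$
Since $h\le2R^2$ and $\kappa\le L$, we have $\varepsilon\kappa h\le\gamma/6$. It follows that
$$-\dot{\mathcal V}\ge\frac56\gamma\mathcal K+\varepsilon\kappa h\,\mathcal E\ge\frac5{12}\gamma\nu^2+\frac{2\gamma\kappa h}{27LR^2}\mathcal V.\tag{8}$$

If $\mathcal V$ vanishes, the trajectory is stationary from then on. Otherwise, the arithmetic–geometric mean inequality and $\nu=\dot R$ give
$$-\frac d{dt}\sqrt{\mathcal V}\ge\sqrt{\frac{5\gamma^2\kappa h}{162L}}\ \frac{\dot R}R.$$
Integrating, with $\mathcal V_0\le\frac98\mathcal E_0$, yields $\log(R_t/R_0)\le I$. Thus $LR_t^2\le\Lambda e^{2I}$, and (8) implies $\dot{\mathcal V}\le-\lambda\mathcal V$. ∎

**Proof of Theorem 3.** Suppose that $\mathcal E_\infty>(\mathcal E_0-\gamma^2g_0/2)_+$. By Proposition 2, $g(\Sigma_t)\ge g_0-2(\mathcal E_0-\mathcal E_\infty)/\gamma^2>0$ for all $t$. Then (4) and Lemma 9 give $\mathcal E_\infty=0$, a contradiction.

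If $h>0$, Proposition 2 gives $g(\Sigma_t)\ge h$, and Lemma 9 gives the rate. The factors converge because $\|\dot W_t\|_F\le\sqrt{2\mathcal E_t}$. ∎

### B.3 Strongly convex and quadratic losses

**Reduction to two pairs of rows.** Suppose that $S_0=0$ and $\dot W_0=0$. Choose orthonormal bases of $\mathbb R^{d_u}$ and $\mathbb R^{d_v}$ that make both hidden blocks diagonal, with their smallest entries first. The rows $\mathbf u_i,\mathbf v_j$ of $U,V$ are then mutually orthogonal at time zero. For $i=1,2$, put $g_i:=|\mathbf u_i(0)|^2+|\mathbf v_i(0)|^2$. By (4), $g_1=g\le g_2$.

Suppose that $E_t$ vanishes outside its first two diagonal entries $\alpha_1(t),\alpha_2(t)$. Then all other rows stay fixed, and
$$\mathbf u_i+\mathbf v_i=x_i\,(\mathbf u_i+\mathbf v_i)(0),\qquad\mathbf u_i-\mathbf v_i=y_i\,(\mathbf u_i-\mathbf v_i)(0).$$
The scalars $x_i,y_i$ start at rest from $1$ and solve
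$$\ddot x_i+\gamma\dot x_i=-\alpha_ix_i,\qquad\ddot y_i+\gamma\dot y_i=\alpha_iy_i.\tag{9}$$
The predictor vanishes outside its first two diagonal entries $s_1,s_2$, and
$$s_i=\frac{g_i}4(x_i^2-y_i^2),\qquad\mathcal K=\sum_{i=1}^2\frac{g_i}4(\dot x_i^2+\dot y_i^2).\tag{10}$$
Hence (9) and (10), with $\alpha_i=\partial_iF(s_1,s_2)$, describe the flow (1) for
$$\ell(S)=F(S_{11},S_{22})+\frac12\sum_{(i,j)\ne(1,1),(2,2)}S_{ij}^2.\tag{11}$$

We record three facts about the first pair.

1. Zeros of $x_1$ and $y_1$ are simple, because (9) is linear. They therefore persist under small changes of the parameters.
2. At a zero of $x_1$, the gap vanishes. Indeed, $z:=(\mathbf e_1,\mathbf e_1)$ satisfies $\Sigma z=0$ and $z^\top Jz=0$. So $\Sigma\mp aJ\succeq0$ forces $(\Sigma\mp aJ)z=0$, that is, $a=0$.
3. While $x_1,y_1>0$, write $x_1=\rho e^{\vartheta}$ and $y_1=\rho e^{-\vartheta}$. Dividing the equations in (9) by $x_1$ and $y_1$ and adding them gives
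$$\frac d{dt}(\dot\rho+\gamma\rho)=-\rho\,\dot\vartheta^2\le0.\tag{12}$$
If $\dot\rho+\gamma\rho$ is ever negative, $\dot\rho$ stays below a negative constant. Then $x_1y_1$ vanishes in finite time.

A monotonicity formula related to (12) appears in Papazov et al. (2024). The next lemma uses a shooting argument to turn a zero of $x_1$ into a permanent failure.

**Lemma 10 (Shooting).** Let $F_\theta$, $\nabla F_\theta$, $\gamma_\theta>0$ and $b_\theta>0$ depend continuously on a parameter $\theta$ in an interval. Suppose that each $F_\theta$ is strongly convex, has a Lipschitz gradient and minimum value $0$, and satisfies $F_\theta\ge b_\theta$ on $\{s_1\le0\}$. Assume that

- for some parameter, $x_1$ has a zero;
- for some parameter, $F_\theta(0)-b_\theta<\gamma_\theta^2g/2$.

Then, for some $\theta$, the loss gap $\Delta_t$ converges to a limit that is at least $b_\theta$.

*Proof.* Let $Z$ be the set of parameters for which $x_1$ has a zero. It is nonempty, and it is open by fact 1.

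At a zero of $x_1$ we have $s_1\le0$, so $\mathcal E_t\ge b_\theta$. We also have $g(\Sigma_t)=0$ by fact 2. Proposition 2 then gives $F_\theta(0)-b_\theta\ge\gamma_\theta^2g/2$. Hence the complement of $Z$ is nonempty.

Suppose that every $\theta\notin Z$ has a time $T$ with $\mathcal E_T<b_\theta$. This inequality, and positivity of $x_1$ on $[0,T]$, persist for nearby parameters. The inequality excludes zeros after time $T$. So the complement of $Z$ is open, which contradicts connectedness. Therefore some $\theta$ has $\mathcal E_t\ge b_\theta$ for all $t$.

It remains to show that $\mathcal K_t\to0$. The predictor is bounded by strong convexity, and $\Gamma_t$ is bounded by Proposition 2. The identity
$$\|U^\top U\|_F^2+\|V^\top V\|_F^2=\|\Gamma\|_F^2+2\|S\|_F^2$$
shows that $W_t$ is bounded. Thus $\dot{\mathcal K}$ is bounded. Since $\mathcal K$ is integrable, it tends to zero. ∎

We now produce a zero at the stated energy cost. For $k,\omega>0$ and $\eta\ge0$, define
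$$f(s):=\frac g2\big(\zeta_+^2+\eta\,\zeta_-^2\big),\qquad\zeta:=k+\frac{\omega s}g.$$
Then $f(0)=gk^2/2$. The function $f$ is strongly convex when $\eta>0$, and quadratic when $\eta=1$.

**Lemma 11 (A zero at small cost).** For the first pair, driven by $\alpha_1=f'(s_1)$, the product $x_1y_1$ vanishes in finite time in each of the following cases:

(a) $k>\gamma$, $\omega$ is large, and $\eta>0$ is small depending on $\omega$;

(b) $k>\sqrt2\,\gamma$, $\eta=1$, and $\omega$ is large.

*Proof.* Put $p:=(x_1+y_1)/2$ and $q:=(x_1-y_1)/2$. They start at rest from $(1,0)$ and satisfy
$$\ddot p+\gamma\dot p=-\alpha_1q,\qquad\ddot q+\gamma\dot q=-\alpha_1p,\qquad\zeta=k+\omega pq,\qquad\alpha_1=\omega(\zeta_+-\eta\zeta_-).$$

(a) By fact 1, it suffices to treat $\eta=0$. In the time $\tau=\omega t$, the variables $(p,\dot p,\omega q,\dot q)$ solve a locally Lipschitz system that depends continuously on $1/\omega\ge0$. At $1/\omega=0$ it reduces to
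$$p=1,\qquad\dot p=0,\qquad\frac{d\zeta}{d\tau}=\dot q,\qquad\frac{d\dot q}{d\tau}=-\zeta_+.$$
Its solution is $\zeta=k\cos\tau$ up to $\tau=\pi/2$, and $\zeta=-k(\tau-\pi/2)$ afterwards. So, as $\omega\to\infty$, at time $t_0:=\pi/\omega$ we have $\zeta<0$ and $(p,\dot p,q,\dot q)=(1,0,0,-k)+o(1)$.

Consider the force-free continuation from $t_0$. Along it, $p$ and $q$ are affine in $r:=(1-e^{-\gamma(t-t_0)})/\gamma\in[0,1/\gamma)$, and $d(pq)/dr=-k+o(1)<0$. Thus $\zeta$ stays negative, and this continuation is the true trajectory. Its limit has $x_1=p+q=1-k/\gamma+o(1)<0$.

(b) We use the adiabatic invariant of the fast oscillation, a classical device (Bornemann, 1998), and prove the required estimate directly.

Let $\bar p$ solve
$$\dot{\bar p}+\gamma\bar p=\gamma-\frac{k^2}{2\gamma}(1-e^{-\gamma t}),\qquad\bar p(0)=1.$$
The right side decreases strictly to a negative limit. While it is nonnegative, $e^{\gamma t}\bar p$ is nondecreasing. We can therefore fix $T$ and $p_0>0$ such that $\bar p\ge2p_0$ on $[0,T]$ and $(\dot{\bar p}+\gamma\bar p)(T)<0$.

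Work on the largest interval $[0,T']\subset[0,T]$ on which $p\ge p_0$. All constants below are independent of $\omega$. The energy inequality reads $\dot p^2+\dot q^2+\zeta^2\le k^2$. Hence $q=(\zeta-k)/(\omega p)=O(1/\omega)$, and
$$\ddot p+\gamma\dot p=-\frac{\zeta(\zeta-k)}p,\qquad\dot\zeta=\omega p\dot q+\frac{\dot p}p(\zeta-k),\qquad\ddot q=-\omega p\zeta-\gamma\dot q.$$
In particular $\ddot p=O(1)$, and $\psi:=\zeta+i\dot q$ satisfies $\dot\psi=-i\omega p\psi+O(1)$. For $j=1,2$, this gives
$$\psi^j=\frac i{j\omega p}\Big(\frac d{dt}\psi^j+O(1)\Big).$$
Integration by parts shows that $\int_0^t\chi\psi^j=O(1/\omega)$ whenever $\chi$ and $\dot\chi$ are $O(1)$.

Put $H:=|\psi|^2/2$, so that $\zeta^2=H+\frac12\operatorname{Re}\psi^2$ and $\dot q^2=H-\frac12\operatorname{Re}\psi^2$. Then
$$\dot H=\Big(\frac{\dot p}p-\gamma\Big)H+\frac12\Big(\frac{\dot p}p+\gamma\Big)\operatorname{Re}\psi^2-k\frac{\dot p}p\operatorname{Re}\psi.$$
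Multiplying by $e^{\gamma t}/p$ and integrating gives $e^{\gamma t}H/p=k^2/2+O(1/\omega)$. Next integrate
$$\ddot p+\gamma\dot p=-\frac Hp-\frac{\operatorname{Re}\psi^2}{2p}+\frac{k\operatorname{Re}\psi}p.$$
The result is $\dot p+\gamma p=\dot{\bar p}+\gamma\bar p+O(1/\omega)$. So $p=\bar p+O(1/\omega)$ in $C^1$, and $T'=T$ for large $\omega$.

Since $q=O(1/\omega)$ and $\dot q=O(1)$, the function $\rho=\sqrt{p^2-q^2}$ also converges to $\bar p$ in $C^1$. Thus $(\dot\rho+\gamma\rho)(T)<0$, and fact 3 applies. ∎

**Proof of Theorem 6.** The upper bound in (a) is Theorem 3, and the lower bounds are trivial when they are nonpositive.

*Parts (a) and (b).* Take $f$ from the corresponding case of Lemma 11, with $f(0)<\Delta_0$. Replacing $f(s)$ by $f(-s)$ exchanges $x_1$ and $y_1$, so we may assume that $x_1$ has a zero. For $\epsilon>0$ and $\theta\in(0,1]$, set
$$b_\theta:=\Delta_0-\theta f(0),\qquad F_\theta(s_1,s_2):=\theta f(s_1+\epsilon s_2)+b_\theta(1-\epsilon s_1)^2.$$
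Each $F_\theta$ is strongly convex with minimum value $0$, and it is quadratic in case (b). Moreover, $F_\theta(0)=\Delta_0$, and $F_\theta\ge b_\theta$ when $s_1\le0$.

At $\theta=1$ and $\epsilon=0$ we recover the system of Lemma 11. Fix $\epsilon>0$ small enough that the zero of $x_1$ persists. As $\theta\to0$, we have $F_\theta(0)-b_\theta\to0$. Lemma 10 now gives a loss of the form (11) with
$$\lim_t\Delta_t\ge\Delta_0-f(0)=\Delta_0-gk^2/2.$$
Let $k\downarrow\gamma$ in case (a), and $k\downarrow\sqrt2\,\gamma$ in case (b).

*Part (c).* First take $\sigma=1$ and
$$F(s_1,s_2):=\tfrac12(s_1-\beta)^2+\tfrac12(s_2-1)^2+\epsilon(s_1-\beta)(s_2-1).$$
The Hessian of (11) has its eigenvalues in $[1-|\epsilon|,1+|\epsilon|]$. Fix $\epsilon\ne0$ small enough that the condition number is at most $Q$.

For $\beta=\gamma=0$ we have $\ddot\vartheta(0)=-\alpha_1(0)=\epsilon\ne0$. By (12), $\dot\rho$ becomes negative, so $x_1y_1$ has a zero. Changing the sign of $\epsilon$ exchanges $x_1$ and $y_1$, so we may assume that $x_1$ has a zero. It persists for small $\beta,\gamma>0$.

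Fix such a $\beta$ and put $b:=\min_{s_1\le0}F>0$. Lemma 10 applies with the damping as parameter, because its second hypothesis holds for large $\gamma$. It gives a damping $\gamma_Q$ at which $\lim_t\Delta_t\ge b$.

For general $\sigma$ and $\gamma$, put $r:=\gamma/\gamma_Q$. Then $\sigma W_{rt}$ solves (1) with damping $\gamma$ for the loss $r^2\sigma^2\ell(S/\sigma^2)$. This proves (c), with $C_Q=F(0)/\gamma_Q^2$. ∎

### B.4 Arbitrary initializations

We first design the trajectory and then fit a loss to it, in the spirit of Drori and Teboulle (2014).

A *control* is a smooth map $t\mapsto E_t$, inserted in (1) in place of the gradient. Its *work* is
$$\Omega_t:=-\int_0^t\langle E_r,\dot S_r\rangle\,dr=\mathcal K_t-\mathcal K_0+2\gamma\int_0^t\mathcal K_r\,dr.\tag{13}$$
The predictor obeys
$$\ddot S+\gamma\dot S=2\dot V\dot U^\top-\mathcal P_\Sigma E,\qquad\mathcal P_\Sigma E:=E\Sigma^{uu}+\Sigma^{vv}E.\tag{14}$$
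By (4), the self-adjoint operator $\mathcal P_\Sigma$ is bounded below by $g(\Sigma)$.

The next lemma shows that a control comes from a PL loss if some linear function of the predictor can serve as a clock.

**Lemma 12 (Realization by a PL loss).** Let $d_u,d_v\ge2$, and consider a controlled trajectory started at rest. Suppose that

1. $E_t$ never vanishes, and is constant on $[0,t_0]$ and on $[T,\infty)$ for some $0<t_0<T$;
2. $S_t$ is bounded;
3. for some matrix $C$, the function $c_t:=\langle C,S_t\rangle$ satisfies $\dot c_t>0$ for all $t>0$.

If $\Delta_0>\sup_t\Omega_t$, there is a $C^\infty$ loss satisfying Assumption 1 with
$$\ell_\star=0,\qquad\ell(S_t)=\Delta_0-\Omega_t,\qquad\nabla\ell(S_t)=E_t\qquad(t\ge0).$$

*Proof.* The clock has the following three properties:
$$\dot c>0\ \text{ on }[t_0/2,T+1],\qquad\sup_{t\le t_0/2}c_t<c_{t_0},\qquad\inf_{t\ge T+1}c_t>c_T.$$
They persist under small changes of $C$, because $S_t$ is bounded. The set $\{rE_t:r\in\mathbb R,\ t\le T\}$ is a smooth image of a planar set, so it is Lebesgue-null in dimension $d_ud_v\ge4$. We may therefore keep the three properties while assuming that $\|C\|_F=1$ and that no $E_t$ is a multiple of $C$.

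*A function with the right gradient.* Set $A_t:=-\Omega_t-\langle E_t,S_t\rangle$, so that $\dot A_t=-\langle\dot E_t,S_t\rangle$. Both $E$ and $A$ are constant on $[0,t_0]$ and on $[T,\infty)$. Invert the clock on $[t_0,T]$ and extend by constants. This gives smooth functions $\mathsf E,\mathsf A$ on $\mathbb R$ such that, for all $t\ge0$,
$$E_t=\mathsf E(c_t),\qquad A_t=\mathsf A(c_t),\qquad\mathsf A'(c_t)+\langle\mathsf E'(c_t),S_t\rangle=0.$$
Write $S=cC+\xi$ with $\xi\perp C$, and define
$$\phi_0(S):=\mathsf A(c)+\langle\mathsf E(c),S\rangle=a(c)+\langle P(c),\xi\rangle.$$
Here $P(c)$ is the projection of $\mathsf E(c)$ onto $C^\perp$, so $\inf_c\|P(c)\|_F>0$. By construction, $\phi_0(S_t)=-\Omega_t$ and $\nabla\phi_0(S_t)=E_t$.

*Truncation without critical points.* Let $\beta\in C_c^\infty(\mathbb R)$ equal the identity near the closure of $\{c_t\}$. Let $\chi:C^\perp\to[0,1]$ be smooth and compactly supported. We require $\chi=1$ on a large ball around the projected trajectory, and $(1+\|\xi\|_F)\|\nabla\chi\|_F\le\epsilon$. A logarithmic cutoff achieves this for any $\epsilon>0$. Put
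$$\phi(S):=a(\tilde c)+\langle P(\tilde c),\xi\rangle,\qquad\tilde c:=\chi(\xi)\beta(c).$$
Then $\phi=\phi_0$ near the trajectory, and $\phi$ is a nonconstant affine function outside a compact set. Since $|\tilde c|\le\max|\beta|$,
$$\nabla_\xi\phi=P(\tilde c)+\beta(c)\big(a'(\tilde c)+\langle P'(\tilde c),\xi\rangle\big)\nabla\chi=P(\tilde c)+O(\epsilon)$$
uniformly in $S$. For small $\epsilon$, $\|\nabla\phi\|_F$ is thus bounded above and away from zero.

*The loss.* By (13), $\Omega_t\ge0$. So the values $\Delta_0-\Omega_t$ lie in a compact subinterval of $(0,\infty)$. Choose a smooth $\varphi:\mathbb R\to[0,\infty)$ such that

- $\varphi(r)=r$ near that interval;
- $\varphi(r)=r^2$ outside a compact subset of $(0,\infty)$;
- $\varphi'>0$ on $(0,\infty)$.

Then $\varphi''$ is bounded, and $(\varphi')^2/\varphi$ is bounded away from zero on $\mathbb R\setminus\{0\}$. Set $\ell:=\varphi(\Delta_0+\phi)$. Its minimum value is $0$, because $\phi$ is onto. It is PL, because $\|\nabla\phi\|_F$ is bounded below. Its Hessian $\varphi''\,\nabla\phi\otimes\nabla\phi+\varphi'\,\nabla^2\phi$ is bounded, because $\nabla^2\phi$ has compact support. ∎

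Our trajectory must meet the stable set of a saddle exactly, so we need an exact steering result for one solution of
$$\ddot z+\gamma\dot z+G_{E_t}z=0,\qquad z\in\mathbb R^m.\tag{15}$$
From now on, let $C:=\mathbf e_2\mathbf e_2^\top$ and $z^+:=(\mathbf e_1,\mathbf e_1)$. The vector $z^+$ is a rest point for the control $-\eta C$. Following the return method (Coron, 2007), we linearize around a small loop through this point.

**Lemma 13 (Exact steering).** For all $\eta,\epsilon_1>0$, there is a neighborhood of $(z^+,0)$ in $\mathbb R^{2m}$ with the following property. Every initial state in it is steered by (15) to $(z^+,0)$ at time $1$, using a control $-\eta C+N_t$ with $N\in C_c^\infty((0,1))$ and $\sup_t\|N_t\|_F<\epsilon_1$.

*Proof.* Take a nonzero $w\in C_c^\infty((0,1))$. Put $\xi:=\mathbf e_1+w\mathbf e_2$ and $z:=(\xi,\xi)$. Let $E$ have the entries
$$E_{22}=-\eta,\qquad E_{12}=E_{21}=\eta w-\ddot w-\gamma\dot w,\qquad E_{11}=-wE_{12},$$
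and zeros elsewhere. Then $z$ solves (15), and it starts and ends at $(z^+,0)$. For small $w$, this control is within $\epsilon_1/2$ of $-\eta C$.

We claim that the derivative of the final state with respect to perturbations $N\in C_c^\infty((0,1))$ of this control is onto $\mathbb R^{2m}$. If $\delta z$ is the first variation and $y$ is any solution of (15), then
$$\frac d{dt}\Big[e^{\gamma t}\big(y^\top\delta\dot z-\dot y^\top\delta z\big)\Big]=-e^{\gamma t}y^\top G_Nz.$$
If the claim fails, some nonzero solution $y=(y_u,y_v)$ therefore satisfies $y_t^\top G_Nz_t=0$ for every matrix $N$ and every $t\in[0,1]$. This means $\xi y_u^\top+y_v\xi^\top=0$, so $y=r(t)Jz$ for a smooth scalar function $r$.

Substitute this in (15) and use $G_EJ=-JG_E$. We obtain
$$(\ddot r+\gamma\dot r)\xi+2\dot r\dot\xi+2r(\ddot\xi+\gamma\dot\xi)=0.$$
The first coordinate gives $\ddot r+\gamma\dot r=0$. The second then says that $e^{\gamma t}r\dot w$ is constant, and this constant is zero because $\dot w(0)=0$. So $r$ vanishes on an interval, hence everywhere. This contradiction proves the claim.

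Restrict $N$ to a $2m$-dimensional subspace on which the derivative is invertible. The implicit function theorem, with the initial state as parameter, completes the proof. ∎

**Proof of Theorem 5.** The upper bound is Theorem 3. For the lower bound, assume that $\Delta_0>\gamma^2g/2$ and fix $\bar\Omega\in(\gamma^2g/2,\Delta_0)$. We construct a control that satisfies the hypotheses of Lemma 12, has work at most $\bar\Omega$, and makes $W_t$ converge. By uniqueness, $W_t$ is then the heavy-ball trajectory of the resulting loss, and $\Delta_t\ge\Delta_0-\bar\Omega$ for all $t$. Letting $\bar\Omega\downarrow\gamma^2g/2$ proves (7).

*Step 1: a first-order path to a zero predictor.* For a matrix $X$, solve
$$\gamma\bar W'=-G_{\bar E}\bar W,\qquad\bar E=\gamma\,\mathcal P_{\bar\Sigma}^{-1}X,\qquad\bar W(0)=W_0.\tag{16}$$
The gap is conserved, so $\|\bar E\|_F\le\gamma\|X\|_F/g$. The solution therefore exists on $[0,1]$ and depends continuously on $X$. Its predictor satisfies $\bar S'=-X$.

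For $X=S_0$, the endpoint $W^*$ has zero predictor and gap $g$. Choose the bases of Appendix B.3 for $W^*$. Changing the sign of $\mathbf e_2\in\mathbb R^{d_v}$ if necessary, assume that $\langle C,S_0\rangle\le0$. The clock will be $c_t=\langle C,S_t\rangle$.

Now take $X=S_0-\epsilon C$ with $\epsilon>0$ small, so that $\langle C,X\rangle<0$. Regard the resulting $\bar E$ as a function of time, and modify it slightly so that it is constant near time $0$. We obtain smooth functions $\bar E$ for which the solution of the first equation in (16) ends arbitrarily close to $W^*$ and satisfies
$$\langle C,\mathcal P_{\bar\Sigma}\bar E\rangle<0\quad\text{on }[0,1].\tag{17}$$

*Step 2: a reference control from $(W^*,0)$.* Let $\mu>\gamma$ and $\epsilon\in(0,1)$. Choose a smooth nonincreasing function $D$ with $D=0$ on $[0,1]$ and $D=-\mu$ on $[1+\epsilon,\infty)$. Choose also a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,2]$ and $\chi=0$ on $[3,\infty)$. For $\eta>0$, let $E^*$ be the diagonal control with entries
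$$\alpha_1:=-(\dot D+\gamma D+D^2),\qquad\alpha_2:=-\eta\chi.$$
By (9), $x_1=\exp\int_0^tD$. After time $1+\epsilon$ we have $\alpha_1=-\mu(\mu-\gamma)<0$, so the equation for $y_1$ is asymptotically stable. Thus $x_1$ and $y_1$ both tend to zero. The work is the sum of the contributions of the two pairs.

On $[1,1+\epsilon]$ we have $\int|\alpha_1|\le\mu+O(\epsilon)$. By Grönwall's inequality, $y_1$ and $\dot y_1$ are bounded there uniformly in $\epsilon$. Hence, on this interval,
$$x_1,y_1=1+O(\epsilon),\qquad\dot x_1=D+O(\epsilon),\qquad\dot y_1=-D+O(\epsilon).$$
By (10) and (13), the work on the first pair is at most $g\mu^2/2+O(\epsilon)$ up to time $1+\epsilon$. Afterwards it changes by
$$\mu(\mu-\gamma)\big(s_1(t)-s_1(1+\epsilon)\big)\le\mu(\mu-\gamma)g/4+O(\epsilon),$$
because $s_1\le gx_1^2/4\le g/4$.

For small $\eta$, we have $x_2,y_2=1+O(\eta)$ uniformly in time, and the work on the second pair is $O(\eta^2)$. Also $\dot x_2>0>\dot y_2$ for $t>0$. Therefore
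$$\dot c_t=\tfrac{g_2}2(x_2\dot x_2-y_2\dot y_2)>0\quad(t>0),\qquad\inf_{t\ge3}e^{\gamma t}\dot c_t>0.$$
Fix $\mu$ close to $\gamma$, and then $\epsilon$ and $\eta$ small, so that the reference work satisfies $\sup_t\Omega_t<\Omega'$ for some $\Omega'<\bar\Omega$.

*Step 3: stability of the reference.* Consider a control that is within $\epsilon_1$ of $E^*$ on $[0,1]$ and equal to $E^*$ afterwards. Start it from a state within $\epsilon_1$ of $(W^*,0)$ with $\dot c_0\ge0$. Suppose in addition that, at time $1$,
$$\dot W^\top z^+=0.\tag{18}$$
We claim that, for small $\epsilon_1$, the control never vanishes, $W_t$ converges, the work stays below $\Omega'$, and $\dot c_t>0$ for all $t>0$.

The entry $E_{22}$ is nonzero on $[0,2]$, and $E_{11}$ is nonzero on $[2,\infty)$. On $[0,3]$, the state is close to the reference by continuous dependence. For later times we treat the rows separately.

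- Condition (18) says that $\mathbf u_1+\mathbf v_1$ is at rest at time $1$. It therefore equals $x_1(t)(\mathbf u_1+\mathbf v_1)(1)$ for $t\ge1$.
- The row $\mathbf u_1-\mathbf v_1$ solves an asymptotically stable linear equation for $t\ge2$.
- All other rows are force-free for $t\ge3$.

So $W_t$ converges, and it is uniformly close to the reference on $[0,\infty)$. The work is uniformly close as well, since $\Omega_t=\Omega_3-\langle E_3,S_t-S_3\rangle$ for $t\ge3$.

For the clock, (14) gives $\ddot c+\gamma\dot c=\eta g_2>0$ at the start of the reference trajectory. This quantity is then positive on a fixed interval $[0,t_1]$ for all nearby data, which gives $\dot c>0$ on $(0,t_1]$. On $[t_1,3]$, positivity follows from closeness to the reference. For $t\ge3$,
$$e^{\gamma(t-3)}\dot c_t=\langle\dot{\mathbf u}_2(3),\mathbf v_2(t)\rangle+\langle\dot{\mathbf v}_2(3),\mathbf u_2(t)\rangle$$
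is uniformly close to its reference value, which is bounded away from zero. This proves the claim. Fix such an $\epsilon_1$.

*Step 4: following the first-order path slowly.* Fix $\bar E$ from Step 1 whose endpoint is within $\epsilon_1/2$ of $W^*$. For small $\delta>0$, put $T:=1/\delta$ and use on $[0,T]$ the control
$$E_t:=\big(1-\chi_\delta(t)\big)\,\delta\bar E(\delta t)-\chi_\delta(t)\,\eta C.$$
Here $\chi_\delta$ is smooth with values in $[0,1]$, vanishes for $t\le T-\delta$, and equals $1$ near $T$.

Write $W_t=\Phi_tW_0$, where $\Phi$ is the matrix solution of (15) with $\Phi_0=\mathrm{Id}$ and $\dot\Phi_0=0$. From
$$\dot\Phi_t=-\int_0^te^{-\gamma(t-r)}G_{E_r}\Phi_r\,dr$$
we get $\|\dot\Phi_t\|\le O(\delta)\sup_{r\le t}\|\Phi_r\|$. Grönwall's inequality gives $\Phi=O(1)$ and $\dot\Phi=O(\delta)$ on $[0,T]$. Integrating (15) now yields
$$\gamma(\Phi_t-\mathrm{Id})=-\delta\int_0^tG_{\bar E(\delta r)}\Phi_r\,dr+O(\delta).$$
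A second use of Grönwall's inequality gives $\Phi_t=\bar\Phi(\delta t)+O(\delta)$, where $\bar\Phi$ is the invertible fundamental matrix of $\gamma\bar W'=-G_{\bar E}\bar W$.

Consequently, for small $\delta$, the state at time $T$ is within $\epsilon_1$ of $(W^*,0)$. By (13), the work on $[0,T]$ is $O(\delta)$. By (17) and $\langle C,\mathcal P_{\bar\Sigma}C\rangle\ge g$, the quantity $-\langle C,\mathcal P_{\Sigma_t}E_t\rangle$ is at least a fixed positive multiple of $\delta$. In particular $E_t\ne0$. The velocity term in (14) is $O(\delta^2)$, so $\ddot c+\gamma\dot c>0$. Hence $\dot c>0$ on $(0,T]$.

*Step 5: joining the two controls.* The vector $z_t:=\Phi_t\Phi_T^{-1}z^+$ solves (15) from rest and has $(z_T,\dot z_T)=(z^+,O(\delta))$. On $[T,T+1]$, use the control of Lemma 13 that brings it exactly to $(z^+,0)$. After time $T+1$, use $E^*_{t-T}$. The complete control is smooth, and it is constant near $0$ and for $t\ge T+3$.

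Since $G_E$ is symmetric, the Wronskian $e^{\gamma t}(\dot W^\top z-W^\top\dot z)$ is constant. This is the conformal law of Zhang and Peyré (2026). It vanishes at time $0$, so $\dot W_{T+1}^\top z^+=0$, which is (18). Step 3 therefore applies from time $T$ onward.

For small $\delta$, the total work stays below $\Omega'+O(\delta)<\bar\Omega$, the factors converge, and all hypotheses of Lemma 12 hold. ∎

### B.5 Verification of the remarks

**Remark 7.** By symmetry take $d_v=1$, and assume $\Delta_0>0$. The initial force is nonzero by PL and (4), so $\mathcal E_1<\ell(0)-\ell_\star$. Hence $S_t$ stays away from $0$ for $t\ge1$. Now $\|S\|_F^2=V\Gamma V^\top+(\Sigma^{vv})^2$, and $\Gamma_t$ is bounded. So the scalar $\Sigma_t^{vv}=\|V_t\|_F^2$ stays away from $0$. Lemma 9, restarted at time $1$, gives convergence.

**Remark 8.** From rest, the energy depends on the initialization only through its covariance. We may therefore use symmetric square roots as factors. The empirical covariance has error $O_P(n^{-1/2})$, and the matrix square root is $\frac12$-Hölder. So the two initial factors differ by at most $n^{-1/5}$, with probability tending to one.

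The population trajectory is bounded and has $\mathcal E_t\ge\Delta_\infty$. The vector field of (1) is $M$-Lipschitz on a unit neighborhood of it, for some $M$. By Grönwall's inequality, the two states stay within $n^{-1/10}$ of each other up to time $(\log n)/(10M)$, which proves the claim.
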